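\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\SUMAC}{\textsc{SUMAC}}
\newcommand{\PAPRIKA}{\textsc{PAPRIKA}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\SUMAC: Private Online False Discovery Rate Control\\ for Adaptively Chosen Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many hypotheses are tested in turn on one sensitive database, the reported discoveries should be both private and mostly correct. The \PAPRIKA\ algorithm of Zhang, Kamath and Cummings is $(\eps,\delta)$-differentially private and bounds the false discovery rate (FDR) after $t$ tests by $\alpha+\delta t$, provided that the null $p$-values are independent. Independence generally fails when hypotheses are suggested by earlier discoveries on the same data.

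We give an algorithm with pure differential privacy and FDR at most $\alpha$, for arbitrarily dependent $p$-values and adaptively chosen hypotheses. It also satisfies concentrated privacy, with noise proportional to $\sqrt c$ rather than $c$ for $c$ discoveries. We then determine, up to constant factors, how large $\log(1/p)$ must be before any procedure that reads a stream of $k$ $p$-values can make $c\le k/\log k$ discoveries. Our algorithm attains this limit for both fixed and adaptive hypotheses. Dependence costs only a constant factor. Adaptivity has a cost with four regimes, and this cost must be paid even without privacy.
\end{abstract}

\section{Introduction}

A large medical or commercial database is rarely used for a single test. Hypotheses arrive over time, and each must be decided before the next is known. Online control of the \emph{false discovery rate} (FDR) \cite{BH95,FS08,JM18} limits the expected fraction of mistakes among the rejections. If the records describe individuals, the sequence of decisions should also be \emph{differentially private} \cite{DMNS06}.

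Privacy loss accumulates because all tests use the same individuals. For the same reason, the usual assumptions behind FDR control are hard to justify. The $p$-values are dependent, and an analyst who has seen several features declared significant will naturally go on to test a combination of them. Her new $p$-value would have been valid had she chosen it in advance, but she chose it using the data. We ask whether privacy and FDR control can both be guaranteed in this situation, and at what cost in power.

\paragraph{Related Work.}
Dwork, Su and Zhang \cite{DSZ21} introduced private FDR control in the offline setting. They asked for a private procedure for hypotheses selected on the basis of earlier discoveries. Later offline procedures control the FDR at its nominal level \cite{XC23,W25}, most recently under arbitrary dependence \cite{KGX26}. All of them take a fixed list of hypotheses.

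The closest work is \PAPRIKA, by Zhang, Kamath and Cummings \cite{ZKC21}, which combines the sparse vector technique \cite{DR14} with alpha-investing. We recall its guarantee as Theorem~\ref{thm.old}. To our knowledge it remains the best published guarantee for an online procedure whose noise depends on the number of rejections. One can instead privatize every test as an e-value \cite{CM26,KGX26} and apply e-LOND \cite{XR24}. This handles dependence, but the noise grows with the number of tests, and adaptive selection is not covered.

Privacy is known to limit overfitting by adaptive analysts \cite{DFH15,BNS16}, and Rogers et al.\ \cite{RRST16} use this to correct a privately selected $p$-value. Together with sparse vector, these results anticipate the individual terms of our upper bound, up to logarithmic factors. Fourth-root lower bounds for adaptive \emph{estimation} appear in \cite{WLF16,NSS18}; see also \cite{LT24}. Our lower bound concerns procedures that release one bit per test and may be wrong on a constant fraction of their rejections. The privacy term in our bounds has the rate of private selection \cite{SU17}.

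\paragraph{Our Results.}
We present \SUMAC\ (Sparse-vector Uniform Multiple testing for Adaptively Chosen hypotheses, Algorithm~\ref{algo}). Suppose that there are $n$ records, $k$ tests and at most $c$ rejections, and that each $\log p_t$ has sensitivity $\eta$.
\begin{enumerate}
\item \SUMAC\ is $(\eps,0)$-private with noise scale $(2c+1)\eta/\eps$. It is $\rho$-zero-concentrated private with noise scale $\eta\sqrt{(4c+2)/\rho}$ (Theorem~\ref{thm.priv}).
\item Under the assumptions of \cite{ZKC21}, the bound $\alpha+\delta t$ improves to $\alpha$, and no threshold shift involving $\log(1/\delta)$ is needed (Theorem~\ref{thm.fdr}).
\item With a second choice of thresholds, those assumptions can be dropped. Against every adaptive analyst, the largest false discovery proportion over time has expectation at most $\alpha$ (Theorem~\ref{thm.adapt}).
\item The power is optimal (Theorem~\ref{thm.opt}). Put $L=\log(k/c)$ and $\sigma=\eta\sqrt n$. Against adaptive analysts, the value of $\log(1/p)$ that is necessary and sufficient for $c$ discoveries has order
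\[
\eta L\sqrt{c/\rho}\;+\;\min\left\{\sigma c^{1/4}\sqrt L,\ (\sigma^2cL^2)^{1/3},\ cL,\ \eta n\right\}.
\]
For fixed hypotheses the minimum is replaced by $L$, whatever their dependence.
\end{enumerate}
The lower bounds apply to every procedure whose input is the stream of $p$-values, which is the model of \cite{ZKC21}. They also show that \PAPRIKA\ does not control the FDR against adaptive analysts (Section~\ref{sec.shift}). All proofs are in the appendices.

\section{Preliminaries}

\subsection{Background on Differential Privacy}

A database is $D=(X_1,\dots,X_n)\in\mathcal D^n$, and two databases are \emph{neighbors} if they differ in one record. For distributions on a finite set and $a>1$, the R\'enyi divergence is $\mathrm D_a(Q\|Q')=\frac1{a-1}\log\sum_yQ(y)^aQ'(y)^{1-a}$.

\begin{definition}[\cite{DMNS06,BS16}]
Let $Q,Q'$ range over the output distributions of an algorithm on pairs of neighbors. The algorithm is \emph{$(\eps,\delta)$-differentially private} if always $Q(S)\le e^\eps Q'(S)+\delta$. We write $\eps$-DP when $\delta=0$. It is \emph{$\rho$-zCDP} if always $\mathrm D_a(Q\|Q')\le\rho a$ for all $a>1$.
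\end{definition}

An $\eps$-DP algorithm has $\mathrm D_a\le\eps$ for every $a$. A $\rho$-zCDP algorithm has Kullback--Leibler divergence at most $\rho$ on neighbors, and is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ \cite{BS16}. Bounds on these divergences are preserved when both arguments are mixed with the same weights, by joint convexity of $q^aq'^{1-a}$ and of $q\log(q/q')$.

\begin{definition}[\cite{DSZ21}]
A $p$-value function has \emph{multiplicative sensitivity} $(\eta,\mu)$ if any neighbors satisfy $\max\{p(D),p(D')\}\le\mu$ or $e^{-\eta}p(D)\le p(D')\le e^\eta p(D)$.
\end{definition}

As in \cite{ZKC21}, all $p$-values have this property. We take $0<\eta\le1$ and work with the \emph{score}
\[
s(D)=-\log\max\{p(D),\mu\}\in[0,\infty).
\]
The score has sensitivity $\eta$, meaning that it changes by at most $\eta$ between neighbors. When $\mu\le e^{-M}$, the event $s\ge M$ is the event $p\le e^{-M}$.

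\subsection{Background on Online False Discovery Rate Control}

The records are independent, with joint law $P$. At step $t\le k$, an \emph{analyst} who has seen the decisions $R_1,\dots,R_{t-1}$ submits a hypothesis $H_t$ about $P$ and a score function $s_t$. The procedure reads the number $s_t(D)$ and outputs $R_t\in\{0,1\}$, where $1$ means rejection. The analyst may know $P$, and may use coins that are independent of $D$.

We assume only that each test would be valid if it had been fixed in advance. Formally, fix the analyst's coins and any history of decisions. If the hypothesis submitted after that history is true, then the accompanying function $s$ must satisfy
\begin{equation}\label{eq.valid}
\Pr_{D\sim P}\big(s(D)\ge x\big)\le e^{-x}\qquad\text{for all }x\ge0 .
\end{equation}
This probability is \emph{not} conditioned on the history. Scores of false hypotheses are restricted only by their sensitivity.

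An analyst is \emph{non-adaptive} if she ignores the decisions. She is \emph{independent} if in addition, given her coins, the null scores are independent of each other and of the non-null scores.

Let $\cR(t)$ be the set of rejections up to time $t$, let $V(t)$ count the true hypotheses in it, and put $r_t=|\cR(t-1)|+1$. The error measures are
\[
\FDP(t)=\frac{V(t)}{|\cR(t)|\vee1},\qquad \FDR(t)=\E[\FDP(t)],\qquad \mFDR(t)=\frac{\E[V(t)]}{\E[|\cR(t)|\vee1]}.
\]
An \emph{investing rule} assigns levels $\alpha_t=\alpha_t(R_1,\dots,R_{t-1})\in(0,1)$ such that every sequence of decisions satisfies
\begin{equation}\label{eq.wealth}
\sum_{j\le t}\alpha_j\le\alpha\,(|\cR(t)|\vee1)\qquad\text{for all }t.
\end{equation}
It is \emph{monotone} if each $\alpha_t$ is coordinatewise non-decreasing. Fix positive weights $\gamma_t$ with $\sum_t\gamma_t\le1$. The standard monotone example is LORD++ \cite{JM18,RYWJ17}:
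\[
\alpha_t=w_0\gamma_t+(\alpha-w_0)\gamma_{t-t_1}+\alpha\sum_{j\ge2}\gamma_{t-t_j},
\]
where $0<w_0<\alpha$, the $t_j$ are the rejection times before $t$, and terms for absent rejections are omitted. \PAPRIKA\ uses these levels multiplied by a factor smaller than one. We state its guarantee for comparison only.

\begin{theorem}[\cite{ZKC21}]\label{thm.old}
\PAPRIKA, which adds Laplace noise of scale $4c\eta/\eps$ to the scores and shifts their thresholds by at least $\frac{4c\eta}{\eps}\log\frac2{3\delta}$, is $(\eps,\delta)$-differentially private. If the null $p$-values are super-uniform conditionally on its past, then $\mFDR(t)\le\alpha+\delta t$. For an independent analyst and monotone levels, $\FDR(t)\le\alpha+\delta t$.
\end{theorem}

\section{Private online false discovery rate control under adaptivity}

Write $\varphi(x)=1/(1+e^{-x})$. A logistic variable $Z$ of scale $b$ satisfies $\Pr(Z\ge x)=\varphi(-x/b)\le e^{-x/b}$.

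\begin{algorithm}[ht]
\caption{\SUMAC$(b,c,\{T_t\})$}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} scores $s_1,s_2,\dots$, noise scale $b$, cap $c\ge1$, thresholds $T_t=T_t(R_1,\dots,R_{t-1})$.
\State Draw $W$ from the exponential distribution with mean $b$.
\For{$t=1,2,\dots$}
\State Draw a fresh logistic variable $Z_t$ of scale $b$.
\State Output $R_t=1$ if $r_t\le c$ and $s_t(D)+Z_t\ge T_t+W$. Otherwise output $R_t=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

This is a sparse vector algorithm. The threshold noise is drawn only once, as in \cite{LSL17}, which keeps the decisions monotone. It is one-sided (compare \cite{L24}), so it can never cause a rejection. There is no noiseless screening of candidates, the step responsible for $\delta$ in Theorem~\ref{thm.old}.

\begin{theorem}\label{thm.priv}
For any thresholds and any analyst, \SUMAC\ is both $\eps_b$-DP and $\rho_b$-zCDP, where
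\[
\eps_b=\frac{(2c+1)\eta}{b},\qquad \rho_b=\frac{(4c+2)\eta^2}{b^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app.priv}, charges the R\'enyi divergence of all steps to the rejections. This is the idea of target charging \cite{CL23}.

Our first choice of thresholds calibrates the noisy score to its own null distribution, as \cite{W25,KGX26} do for other noise distributions. Let $E$ be a standard exponential variable independent of $Z$, and define $\tau_b(q)$ by $\Pr(E+Z\ge\tau_b(q))=q$. Given an investing rule, set
\[
T_t=\tau_b(\alpha_t).\tag{Rule I}
\]
The probability $\Pr(E+Z\ge x)$ is at most $e^{-x}\E[e^Z]$ and at most $e^{-x/b}\E[e^{E/b}]$. Hence
\begin{equation}\label{eq.tau}
\tau_b(q)\le\log\frac1q+\log\frac{\pi b}{\sin\pi b}\quad(b<1),\qquad \tau_b(q)\le b\log\frac2q\quad(b\ge2).
\end{equation}
For small $b$, the mean of $T_t+W$ thus exceeds the non-private threshold by at most $b+O(b^2)$.

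\begin{theorem}\label{thm.fdr}
Run \SUMAC\ with Rule I and any $b>0$. The following hold for all $t$.\\
(a) If $\Pr(H_j\text{ is true},\,s_j(D)\ge x\mid W,R_1,\dots,R_{j-1})\le e^{-x}$ for all $j$ and $x\ge0$, then $\mFDR(t)\le\alpha$.\\
(b) If the analyst is independent and the investing rule is monotone, then $\FDR(t)\le\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app.fdr}. Neither of the last two theorems needs the number of tests in advance.

Our second choice of thresholds removes the assumptions of Theorem~\ref{thm.fdr}. For $c\le k$, put
\[
\ell=\log\frac{12}\alpha,\qquad J=(30n\rho_b+2)\ell,
\]
and define the shift
\begin{equation}\label{eq.A}
A=\log4+\min\left\{1+\eta\sqrt{nJ/2},\ \ J,\ \ c\log\frac{ek}c+\ell,\ \ \eta n\right\}.
\end{equation}
The thresholds are
\[
T_t=A+b\log\frac{2}{\alpha\gamma_tr_t}.\tag{Rule II}
\]
The levels $\alpha\gamma_tr_t$ are those of LOND \cite{JM15}, and the rule is related to randomized e-LOND \cite{XR24}.

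\begin{theorem}\label{thm.adapt}
Run \SUMAC\ with Rule II and $b\ge2$. For every analyst,
\[
\E\Big[\max_{t\le k}\FDP(t)\Big]\le\alpha .
\]
In particular, the FDR is at most $\alpha$ at every fixed or data-dependent time. For a non-adaptive analyst with arbitrarily dependent scores, the same holds with $A=\log(8/\alpha)$.
\end{theorem}

The proof, in Appendix~\ref{app.adapt}, rests on two lemmas. The risk of false rejections along the entire run is governed by a soft maximum of the null scores. The first lemma says that this soft maximum is itself a valid score of the same sensitivity. Its validity is a form of $p$-value averaging \cite{VW20}.

\begin{lemma}\label{lem.avg}
Let $s_1,\dots,s_k$ have sensitivity $\eta$. Let $w_t\ge0$ have sum at most $1$, and suppose that $s_t$ satisfies \eqref{eq.valid} whenever $w_t>0$. For $b\ge2$, the function
\[
g=\Big(b\log\sum_tw_te^{s_t/b}-\log4\Big)_+
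\]
has sensitivity $\eta$ and satisfies \eqref{eq.valid}.
\end{lemma}

It therefore suffices to correct a single adaptively selected score. The second lemma does so. Its first two bounds are zCDP counterparts of results in \cite{BNS16,RRST16}; compare the mutual information bound of \cite{BS16}. The third is the description length argument of \cite{DFH15}.

\begin{lemma}\label{lem.transfer}
Let $Y$ be the output of a $\rho$-zCDP algorithm on $D\sim P$, with values in a finite set $\cY$. For each $y\in\cY$, let $g_y\ge0$ have sensitivity $\eta\le1$ and satisfy \eqref{eq.valid}. For $\ell\ge1$ and $J=(30n\rho+2)\ell$,
\[
\Pr\Big(g_Y(D)>\min\big\{1+\eta\sqrt{nJ/2},\ J,\ \log|\cY|+\ell,\ \eta n\big\}\Big)\le6e^{-\ell}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app.lemmas}.

\section{Power}\label{sec.power}

Power was assessed by simulation in \cite{ZKC21}. Here we prove bounds on it. Throughout this section $\gamma_t=1/k$. Rule I is used with LORD++ and $w_0=\alpha/2$, and for this rule we set $A=0$. A hypothesis is \emph{missed} if it arrives before the cap is reached and is not rejected.

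\begin{theorem}\label{thm.power}
Let $b\ge2$, $m\ge1$ and $\beta\in(0,1)$. Under either rule, for every analyst and database, with probability at least $1-2\beta$ there are fewer than $m$ missed hypotheses with
\[
s_t(D)\ge A+b\log\frac{4k\log(ec)}{\alpha\beta^2m}.
\]
\end{theorem}

With $m=1$, no hypothesis above this level is missed. To compare arbitrary procedures we use a much weaker requirement, which makes the lower bounds stronger.

\begin{definition}
A \emph{$p$-value procedure} computes each $R_t$ from $s_1(D),\dots,s_t(D)$ and its own coins. It need not have a cap. It has \emph{margin} $M>0$ if, for every analyst and database,
\[
\Pr\big(\text{at least $2c$ of the $k$ scores are $\ge M$, and }|\cR(k)|<c\big)\le1/10 .
\]
\end{definition}

Recall that $L=\log(k/c)$ and $\sigma=\eta\sqrt n$, and define
\[
\Phi=\min\left\{\sigma c^{1/4}\sqrt L,\ (\sigma^2cL^2)^{1/3},\ cL,\ \eta n\right\}.
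\]
We assume $\sigma^2\ge L$, which implies $\Phi\ge L$. Up to a constant, McDiarmid's inequality forces this assumption on any $p$-value that is uniform down to the level $c/k$. We consider three privacy requirements, each with a cost $\Pi$:
\[
\Pi=\begin{cases}
0&\text{for no privacy requirement},\\
\eta L\sqrt{c/\rho}&\text{for $\rho$-zCDP with }\rho\le c/8,\\
\eta cL/\eps&\text{for $\eps$-DP with }cL/n\le\eps\le c .
\end{cases}
\]

\begin{theorem}\label{thm.opt}
There is an absolute constant $L_0$ such that the following holds. Let $\alpha\le1/10$, $2\le c\le k/\log k$ and $L_0\le L\le\sigma^2$. Consider $p$-value procedures that meet the privacy requirement and have $\FDR(k)\le\alpha$, for all data distributions, against a given class of analysts. The smallest achievable margin is\\
(a) $\Theta(L+\Pi)$ for independent analysts, and also for all non-adaptive analysts;\\
(b) $\Theta(\Phi+\Pi)$ for all analysts.\\
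\SUMAC\ attains these bounds. The constants in the upper bounds depend only on $\alpha$. Those in the lower bounds are absolute.
\end{theorem}

Theorems~\ref{thm.power} and~\ref{thm.opt} are proved in Appendices~\ref{app.power} and~\ref{app.opt}. For the lower bound in (b), the analyst tests features after adding secret exponential offsets to their scores. Given any positive score, the corresponding column of the data has nearly the same upward bias, so it does not matter which positive scores the procedure prefers. FDR control prevents it from hiding its choices among many zero scores. The analyst then tests the majority vote of the rejected features, as in the boosting attack of \cite{BH15}. This is a true hypothesis with a very large score.

Theorem~\ref{thm.opt} does not cover procedures that inspect individual records, which may do better for special families of tests. We have not optimized the constants or the dependence on $\alpha$.

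\subsection{Testing with Bernoulli Observations}\label{sec.bern}

Suppose the records are identically distributed. For $f:\mathcal D\to\{-1,1\}$ and $v>0$, the hypothesis $\E f\le\nu$ has the score
\begin{equation}\label{eq.hoeff}
s(D)=\Big(v\sum_{i=1}^n(f(X_i)-\nu)-nv^2/2\Big)_+ .
\end{equation}
Its sensitivity is $2v$, and \eqref{eq.valid} follows from Hoeffding's lemma and Markov's inequality.

Take $v=\Delta\le1/2$. An empirical mean of at least $\nu+\Delta$ then gives a score of at least $n\Delta^2/2$. Under $\rho$-zCDP, this exceeds the margin of \SUMAC\ once $n$ is a sufficiently large multiple of
\[
\frac{L}{\Delta^2}+\frac{\sqrt c\,L}{\Delta\sqrt\rho}\quad\text{(fixed hypotheses)},\qquad
\frac{\sqrt c\,L}{\Delta^2}+\frac{\sqrt c\,L}{\Delta\sqrt\rho}\quad\text{(adaptive hypotheses)}.
\]
In contrast, $n\Delta^2/2$ exceeds the shift in Theorem~\ref{thm.old} only when $n\ge\frac{16c}{\Delta\eps}\log\frac2{3\delta}$.

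\subsection{Choice of noise $b$ and shift $A$}\label{sec.shift}

More noise reduces the shift \eqref{eq.A}, but adds order $bL$ to the margin. Let $b_0$ be the smallest scale for which Theorem~\ref{thm.priv} gives the required privacy, with $b_0=0$ if there is no requirement. The upper bounds in Theorem~\ref{thm.opt} use
\[
b=\max\{2,b_0\}\ \text{ in case (a)},\qquad b=\max\{2,b_0,\Phi/L\}\ \text{ in case (b)}.
\]
Apart from the ceiling $\eta n$, the first term of $\Phi$ applies when $\sigma\le c^{1/4}\sqrt L$, the third when $\sigma\ge c\sqrt L$, and the second in between. Under $\eps$-DP, adaptivity costs only a constant factor whenever $n\eps^2\le c^{3/2}L$, since then $\Phi\le\Pi$.

For large $n$, noise calibrated to privacy alone is not enough. Run \PAPRIKA\ with $\gamma_t=1/k$, any fixed $\alpha,\eps,w_0$, a constant candidacy parameter, and $\delta=k^{-2}$. Take $c$ large, then $k$ large, and finally $n\to\infty$ with $\eta=\sqrt{(\log k)/n}$. Its noise and shift tend to zero, so it has margin $2\log k\le3L$. On the other hand, $\Phi\ge c^{1/4}L$. By Theorem~\ref{thm.opt}(b), some adaptive analyst forces its FDR above $1/10$, however small the nominal level is.

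\begin{thebibliography}{99}\small
\bibitem{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
\bibitem{BH95} Y. Benjamini, Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. JRSS B, 1995.
\bibitem{BH15} A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
\bibitem{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{CL23} E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
\bibitem{CM26} D. Csillag, D. Mesquita. Differentially private e-values. 2026.
\bibitem{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
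\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DR14} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{DSZ21} C. Dwork, W. Su, L. Zhang. Differentially private false discovery rate control. J. Privacy and Confidentiality, 2021. arXiv:1807.04209.
\bibitem{FS08} D. Foster, R. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. JRSS B, 2008.
\bibitem{HT10} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{JM15} A. Javanmard, A. Montanari. On online control of false discovery rate. Preprint, 2015.
\bibitem{JM18} A. Javanmard, A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. Ann. Statist., 2018.
\bibitem{KGX26} Q. Kuang, B. Gang, Y. Xia. Gaussian differentially private e-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388.
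\bibitem{L24} Y. Liu et al. Unleash the power of ellipsis: accuracy-enhanced sparse vector technique with exponential noise. arXiv:2407.20068.
\bibitem{LSL17} M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB, 2017.
\bibitem{LT24} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
\bibitem{NSS18} K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS, 2018.
\bibitem{RYWJ17} A. Ramdas, F. Yang, M. Wainwright, M. Jordan. Online control of the false discovery rate with decaying memory. NeurIPS, 2017.
\bibitem{RRST16} R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
\bibitem{SU17} T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
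\bibitem{VW20} V. Vovk, R. Wang. Combining p-values via averaging. Biometrika, 2020.
\bibitem{W25} Wang et al. SUP: an inferable private multiple testing framework with super uniformity. arXiv:2512.03859.
\bibitem{WLF16} Y.-X. Wang, J. Lei, S. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287.
\bibitem{XC23} X. Xia, Z. Cai. Adaptive false discovery rate control with privacy guarantee. arXiv:2305.19482.
\bibitem{XR24} Z. Xu, A. Ramdas. Online multiple testing with e-values. AISTATS, 2024.
\bibitem{ZKC21} W. Zhang, G. Kamath, R. Cummings. PAPRIKA: private online false discovery rate control. ICML, 2021. arXiv:2002.12321.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm.priv}}\label{app.priv}

Fix neighbors $D,D'$ and the analyst's coins, and put $u=\eta/b$. A transcript $y\in\{0,1\}^k$ then determines all the functions $s_t$ and thresholds $T_t$. Let $Q_w$ and $Q'_w$ be the laws of the transcript on $D$ and $D'$ given $W=w$. Before the cap is reached, step $t$ rejects under $Q_w$ with probability $\varphi((s_t(D)-T_t-w)/b)$.

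\paragraph{Pure privacy.}
Replacing $(D,w)$ by $(D',w+\eta)$ decreases each argument of $\varphi$ by an amount in $[0,2u]$. Probabilities of non-rejection therefore do not decrease. Since $\log\varphi$ is $1$-Lipschitz, each probability of rejection is multiplied by at least $e^{-2u}$. Thus $Q'_{w+\eta}(y)\ge e^{-2cu}Q_w(y)$. For $w\ge0$, the density of $W$ at $w+\eta$ is $e^{-u}$ times its density at $w$. Integrating over $w\ge0$ gives $\Pr(y\mid D')\ge e^{-(2c+1)u}\Pr(y\mid D)$.

\paragraph{Concentrated privacy.}
Let $a>1$. If $au>1/2$, pure privacy gives $\mathrm D_a\le(2c+1)u\le\rho_ba$.

Now let $au\le1/2$, and put $m=a-1$ and $\theta=2mau^2$. Fix $w$ and a history with fewer than $c$ rejections. The next decision has laws $B,B'$ on $\{0,1\}$ with means $q=\varphi(x)$ and $\varphi(x+h)$, where $|h|\le u$. Their ratio is $B(z)/B'(z)=e^{-hz}(1+q(e^h-1))$. With $v=m(e^h-1)$, we obtain
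\begin{align}
\sum_{z\in\{0,1\}}B(z)^aB'(z)^{1-a}e^{-\theta z}
&=\big(1+q(e^h-1)\big)^m\big(1+q(e^{-mh-\theta}-1)\big)\notag\\
&\le\exp\big(q\,(v+e^{-mh-\theta}-1)\big).\label{eq.step}
\end{align}
Since $u\le1/2$, we have $|v|\le1.3mu\le2/3$ and $e^h-1-h\le0.6u^2$. Hence
\[
v+v^2-mh\le0.6mu^2+1.69m^2u^2\le\theta .
\]
It follows that $e^{-mh-\theta}\le e^{-v-v^2}\le1-v$, where the last inequality holds for all $v\le2/3$. So \eqref{eq.step} is at most $1$.

After the cap is reached, both runs output $0$ with certainty. Summing out the decisions from last to first gives
\[
\sum_yQ_w(y)^aQ'_w(y)^{1-a}e^{-\theta\sum_ty_t}\le1 .
\]
Since $\sum_ty_t\le c$, we conclude that $\mathrm D_a(Q_w\|Q'_w)\le c\theta/m=2cu^2a\le\rho_ba$. Mixing over $w$ and the analyst's coins finishes the proof. \qed

\section{Proof of Theorem~\ref{thm.fdr}}\label{app.fdr}

Let $\bar F(x)=\Pr(E+Z\ge x)$ and $\tilde p_j=\bar F(s_j(D)+Z_j-W)$. Then $R_j=1$ exactly when $r_j\le c$ and $\tilde p_j\le\alpha_j$.

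(a) We have $W\ge0$, and $Z_j$ is independent of the score and the past. Integrating the assumed tail bound over $Z_j$ therefore gives
\[
\Pr(H_j\text{ is true},\ \tilde p_j\le\alpha_j\mid W,R_1,\dots,R_{j-1})\le\bar F(\tau_b(\alpha_j))=\alpha_j .
\]
Sum over $j\le t$, take expectations and apply \eqref{eq.wealth}.

(b) We use the leave-one-out argument of \cite{JM18,RYWJ17}. Condition on $W$ and the analyst's coins. Each null $\tilde p_j$ is then super-uniform and independent of all the other $\tilde p_i$. Fix a null $j\le t$, and let $N_j$ be the number of rejections up to time $t$ when $\tilde p_j$ is replaced by $0$.

Without the cap, this replacement can only turn non-rejections into rejections, by monotonicity and induction on time. The capped count is the minimum of $c$ and the uncapped count. Hence $N_j\ge|\cR(t)|\vee1$. If $R_j=1$, the replacement changes nothing and equality holds. Since $(\alpha_j,N_j)$ is independent of $\tilde p_j$,
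\[
\E\left[\frac{R_j}{|\cR(t)|\vee1}\right]\le\E\left[\frac{I(\tilde p_j\le\alpha_j)}{N_j}\right]\le\E\left[\frac{\alpha_j}{N_j}\right]\le\E\left[\frac{\alpha_j}{|\cR(t)|\vee1}\right].
\]
Sum over the nulls and apply \eqref{eq.wealth}. \qed

\section{Proof of Theorem~\ref{thm.adapt}}\label{app.adapt}

Fix the analyst's coins. Let $N_t$ indicate that $H_t$ is true, and define the non-decreasing process
\[
U_t=\sum_{j\le t}N_j\gamma_j\,e^{(s_j(D)-A)/b}.
\]
The variables $N_t$, $r_t$ and $U_t$ are determined by $D$ and $R_1,\dots,R_{t-1}$. Since $W\ge0$, the logistic tail bound gives
\begin{equation}\label{eq.comp}
\E\left[\frac{N_tR_t}{r_t}\,\Big|\,D,W,R_1,\dots,R_{t-1}\right]\le\frac{N_t}{r_t}\,e^{(s_t(D)-T_t)/b}=\frac\alpha2\,(U_t-U_{t-1}).
\end{equation}
If $j\in\cR(t)$, then $|\cR(t)|\ge r_j$. Also $\FDP(t)\le1$. Therefore
\[
\max_{t\le k}\FDP(t)\le I(U_k>1)+\sum_{t\le k}\frac{N_tR_t}{r_t}\,I(U_t\le1).
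\]
By \eqref{eq.comp}, the sum has expectation at most $\frac\alpha2\,\E\sum_t(U_t-U_{t-1})I(U_t\le1)\le\alpha/2$. It remains to show that $\Pr(U_k>1)\le\alpha/2$.

Let $\cY$ be the set of transcripts with at most $c$ ones, so that $\log|\cY|\le c\log(ek/c)$. Each fixed $y\in\cY$ determines all hypotheses and score functions. Let $g_y$ be the function of Lemma~\ref{lem.avg} for these scores, with weights $w_t=N_t\gamma_t$. It has sensitivity $\eta$ and satisfies \eqref{eq.valid}.

If $Y$ is the realized transcript, then $U_k>1$ implies $g_Y(D)>A-\log4$. By Theorem~\ref{thm.priv}, $Y$ is $\rho_b$-zCDP. Lemma~\ref{lem.transfer} and \eqref{eq.A} bound the probability of this event by $6e^{-\ell}=\alpha/2$.

For a non-adaptive analyst, $g_y$ does not depend on $y$. With $A=\log(8/\alpha)$, the bound $\alpha/2$ follows directly from \eqref{eq.valid}. \qed

\section{Proofs of Lemmas~\ref{lem.avg} and~\ref{lem.transfer}}\label{app.lemmas}

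\begin{proof}[Proof of Lemma~\ref{lem.avg}]
If all weights vanish, then $g=0$. Otherwise, changing every $s_t$ by at most $\eta$ changes $b\log\sum_tw_te^{s_t/b}$ by at most $\eta$. This proves the sensitivity bound.

Put $S=\sum_tw_te^{s_t/2}$. By concavity of $z\mapsto z^{2/b}$, we have $\sum_tw_te^{s_t/b}\le S^{2/b}$. So for $x>0$, the event $g\ge x$ implies $S\ge2v$, where $v=e^{x/2}$. By \eqref{eq.valid},
\[
\Pr(S\ge2v)\le\frac{\E(S-v)_+}{v}\le\frac1v\sum_tw_t\,\E(e^{s_t/2}-v)_+\le\frac1v\int_v^\infty\frac{dz}{z^2}=e^{-x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.transfer}]
The four terms are deterministic, so we may treat them separately.

By \eqref{eq.valid}, $\inf g_y=0$. Sensitivity then gives $g_y\le\eta n$ everywhere. A union bound gives $\Pr(\max_yg_y(D)>\log|\cY|+\ell)\le e^{-\ell}$. If $\rho\ell>1/4$, the other two terms exceed $\eta n$. If $\rho=0$, then $Y$ is independent of $D$, all the $\chi_i$ below vanish, and Step 1 is unnecessary. We therefore assume $0<\rho\ell\le1/4$, and put $K=30n\rho\ell$, so that $J=K+2\ell$.

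Under zCDP the support of the output does not depend on the database, and we restrict $\cY$ to this support. Let $P_i$ be the law of $X_i$, let $\cG_i$ be generated by $Y,X_1,\dots,X_i$, and put
\[
\pi_i(y)=\Pr(Y=y\mid X_1,\dots,X_i),\qquad \Lambda_i=\frac{\pi_i(Y)}{\pi_{i-1}(Y)}.
\]
Given $\cG_{i-1}$, regard $\Lambda_i$ as a function of $X_i$. By Bayes' rule and independence of the records, it is the conditional density of $X_i$ with respect to $P_i$. Define the $\cG_{i-1}$-measurable variable $\chi_i=\int(\Lambda_i-1)^2\,dP_i$.

\emph{Step 1: the sum of the $\chi_i$ is small.}
Fix $X_1,\dots,X_{i-1}$. Let $Q$ be the conditional law of $Y$, and let $Q_x$ be its law given also $X_i=x$. These are mixtures, with the same weights, of output laws on neighbors. Their R\'enyi divergences of order $a$, in both directions, are thus at most $\rho a$. For $\Lambda=Q_x/Q$ and $a>1$, this gives
\[
\E_Q\,e^{a|\log\Lambda|}\le\E_Q\Lambda^a+\E_Q\Lambda^{-a}\le2e^{a(a+1)\rho}.
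\]
Let $\nu=1/(2\sqrt{\rho\ell})\ge1$ and $a=2\ell\nu$, so that $a(a+1)\rho\le\ell+1/2$. Since $|\Lambda-1|\le e^{|\log\Lambda|}-1\le e^{\nu|\log\Lambda|}/\nu$,
\[
\E_Q|\Lambda-1|^{2\ell}\le2\sqrt e\,(4e\rho\ell)^\ell .
\]
Integrating over $x\sim P_i$ and using Jensen's inequality, the same bound holds for $\E\chi_i^\ell$. Minkowski's and Markov's inequalities, with $4e^2<30$, now give
\begin{equation}\label{eq.chi}
\Pr\Big(\sum_i\chi_i>K\Big)\le2\sqrt e\,(4e/30)^\ell\le4e^{-\ell}.
\end{equation}

\emph{Step 2: the bound $J$.}
We have $\E[\Lambda_i\mid\cG_{i-1}]=1+\chi_i\le e^{\chi_i}$, so $\prod_i\Lambda_ie^{-\chi_i}$ has expectation at most $1$. By Markov's inequality and \eqref{eq.chi}, the event $\pi_n(Y)\le e^{K+\ell}\pi_0(Y)$ fails with probability at most $5e^{-\ell}$. The probability that it holds and $g_Y(D)>J$ is at most
\[
\sum_ye^{K+\ell}\pi_0(y)\Pr(g_y(D)>J)\le e^{K+\ell-J}=e^{-\ell}.
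\]

\emph{Step 3: the bound $1+\eta\sqrt{nJ/2}$.}
Let $G_i(y)$ be the integral of $g_y(X_1,\dots,X_i,\cdot)$ against $P_{i+1}\times\dots\times P_n$, and let $d_i=G_i(Y)-G_{i-1}(Y)$. By \eqref{eq.valid}, $G_0(y)\le1$, so $g_Y(D)\le1+\sum_id_i$.

Given $\cG_{i-1}$, the variable $d_i$ is a function of $X_i$ with values in an interval of length $\eta$ and with mean zero under $P_i$. The conditional law of $X_i$ is within total variation distance $\sqrt{\chi_i}/2$ of $P_i$. Hence $\E[d_i\mid\cG_{i-1}]\le\eta\sqrt{\chi_i}/2$. By the Azuma--Hoeffding inequality, $\sum_i(d_i-\E[d_i\mid\cG_{i-1}])$ exceeds $\eta\sqrt{n\ell/2}$ with probability at most $e^{-\ell}$. Combining this with \eqref{eq.chi} and Cauchy--Schwarz, with probability at least $1-6e^{-\ell}$,
\[
g_Y(D)\le1+\frac{\eta\sqrt n}2\big(\sqrt K+\sqrt{2\ell}\big)\le1+\eta\sqrt{nJ/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm.power}}\label{app.power}

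With the stated parameters, LORD++ has $\alpha_t=\frac\alpha k\max\{r_t-1,\frac12\}\ge\frac{\alpha r_t}{2k}$. By \eqref{eq.tau}, both rules therefore satisfy $T_t\le A+b\log\frac{4k}{\alpha r_t}$.

With probability $1-\beta$ we have $W\le b\log(1/\beta)$. Condition on such a value. Suppose that a score above the stated level arrives while $r_t=r\le c$. Its conditional odds of rejection are
\[
e^{(s_t(D)-T_t-W)/b}\ge\frac{r\log(ec)}{\beta m}.
\]
At most one rejection occurs while $r_t=r$. The expected number of such scores missed while $r_t=r$ is therefore at most $\beta m/(r\log(ec))$. These bounds sum to at most $\beta m$ over $r\le c$, and Markov's inequality finishes the proof. \qed

\section{Proof of Theorem~\ref{thm.opt}}\label{app.opt}

\subsection{Upper bounds}

Apply Theorem~\ref{thm.power} with $m=c$ and $\beta=1/20$. Since $\log\log k\le L$, \SUMAC\ has margin $A+O(bL)$. Choose $b$ as in Section~\ref{sec.shift}, and note that $b_0L=O(\Pi)$. For (a), use Rule II with $A=\log(8/\alpha)$.

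For (b), we have $bL=O(\Phi+\Pi)$, and it remains to check that $A=O(\Phi)$. This is immediate from \eqref{eq.A} if $\Phi$ equals $cL$ or $\eta n$. In general, $n\rho_b\le6c\sigma^2L^2/\Phi^2$. If $\Phi=(\sigma^2cL^2)^{1/3}$, this gives $J=O(\Phi)$. If $\Phi=\sigma c^{1/4}\sqrt L$, it gives $J=O(\sqrt c\,L)$, and so $1+\sigma\sqrt{J/2}=O(\Phi)$.

\subsection{Tools for the lower bounds}

From now on, fix a $p$-value procedure with $\FDR(k)\le1/10$ against the relevant class of analysts. We take $L_0$ large enough for the estimates below. A procedure with margin $M$ also has every larger margin. We prove the lower bounds of order $L$, $\Pi$ and $\Phi$ separately, which suffices. All our $p$-values have multiplicative sensitivity $(\eta,0)$.

Let $V_0$ be the number of rejected hypotheses with score zero.

\begin{lemma}\label{lem.zero}
If the procedure controls the FDR against independent analysts, then
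\[
\E\left[\frac{V_0}{|\cR(k)|\vee1}\right]\le\frac1{10}
\]
for every non-adaptive analyst and every law of $D$. If it controls the FDR against all analysts, this holds for every analyst.
\end{lemma}

\begin{proof}
Consider a second analyst who draws her own copy of $D$, simulates the first analyst on it, and submits each resulting score as a constant function. She attaches a true hypothesis when the constant is zero, and a false one otherwise. Condition \eqref{eq.valid} holds, and she is independent if the first analyst is non-adaptive. The scores and decisions have the same joint law as before, and now $V(k)=V_0$.
\end{proof}

We will also use the following consequence of Chebyshev's inequality.
\begin{quote}
$(\ast)$ If at least $k/3$ independent scores each reach $M$ with probability at least $e^{-L/2}/4$, then at least $2c$ of them reach $M$ with probability at least $0.99$.
\end{quote}
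Indeed, the count has mean at least $ce^{L/2}/12\ge400c$, and variance at most its mean.

Unless stated otherwise, the records are uniform on $\{-1,1\}^k$. Given $n_0\le n$ and $h,d>0$, put $\lambda=2h/\eta$ and define the \emph{probe scores}
\[
s_j=\xi_j\,(Y_j+\theta_j-d)_+,\qquad Y_j=\frac\eta2\sum_{i\le n_0}X_{ij}.
\]
Here $\xi_j$ is a fair bit and $\theta_j$ is exponential with rate $\lambda$. These are independent coins of the analyst. If $\xi_j=1$, this is a test of the form \eqref{eq.hoeff} on $n_0$ records, for a suitable $\nu$. If $\xi_j=0$, it is a \emph{trivial test}, meaning a true hypothesis with score zero. Since $\Pr(Y_j\ge0)\ge1/2$,
\begin{equation}\label{eq.strong}
\Pr(s_j\ge M)\ge e^{-L/2}/4\qquad\text{whenever }\lambda(M+d)\le L/2 .
\end{equation}
Let $B_h$ be the law of $n_0$ independent signs with mean $\tanh h$. Its mass function is proportional to $e^{\lambda Y_j}$.

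\begin{lemma}\label{lem.tilt}
Given $s_j=s>0$, the column $(X_{ij})_{i\le n_0}$ has law $B_h$ conditioned on $Y_j\le s+d$. Given $s_j=0$, its law stochastically dominates $B_{-h}$.
\end{lemma}

\begin{proof}
Given the column, the density of $s_j$ at $s>0$ is $\frac\lambda2e^{-\lambda(s+d-Y_j)}I(Y_j\le s+d)$. This proves the first claim.

Given the column, $s_j=0$ has probability $1-\frac12\min\{1,z\}$, where $z=e^{\lambda(Y_j-d)}$. The conditional density of the column with respect to $B_{-h}$ is thus proportional to $z(1-\frac12\min\{1,z\})$, which increases with $z$. The second claim follows from Harris's inequality, which says that increasing functions are non-negatively correlated under a product measure.
\end{proof}

Given all the probe scores and the procedure's coins, the columns are independent and have the laws in Lemma~\ref{lem.tilt}.

\begin{lemma}\label{lem.maj}
Let $m$ be odd and $0<h\le1/\sqrt m$. Take $m$ independent signs, of which at most $m/3$ have mean $-\tanh h$ and the rest have mean $\tanh h$. Their majority has mean at least $h\sqrt m/9$.
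\end{lemma}

\begin{proof}
Pair each sign of negative mean with one of positive mean. This leaves $m'\ge m/3$ unpaired signs, whose sum we call $S'$. The sum of a pair is distributed as $0$ with probability $\tanh^2h$, and as the sum of two uniform signs otherwise. Condition on these choices. The total $S$ is then a sum of $N\le m$ independent signs, with $N$ odd, and all but the unpaired signs are uniform.

Write $\E_0$ for expectation when all $N$ signs are uniform. By a change of measure and symmetry,
\[
\E[\sgn S]=\frac{\E_0[e^{hS'}\sgn S]}{(\cosh h)^{m'}}=\frac{\E_0[\sinh(hS')\sgn S]}{(\cosh h)^{m'}}\ge\frac{h\,\E_0[S'\sgn S]}{\sqrt e}.
\]
The inequality uses $S'\,\E_0[\sgn S\mid S']\ge0$ and $(\cosh h)^{m'}\le e^{mh^2/2}$. By exchangeability, $\E_0[S'\sgn S]=(m'/N)\E_0|S|$. By H\"older's inequality, $\E_0|S|\ge(\E_0S^2)^{3/2}(\E_0S^4)^{-1/2}\ge\sqrt{N/3}$. Thus $\E[\sgn S]\ge h\sqrt m/(3\sqrt{3e})\ge h\sqrt m/9$.
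\end{proof}

\subsection{Lower bounds for independent analysts}

\paragraph{The term $L$.}
Test every feature by \eqref{eq.hoeff} with $\nu=0$ and $v=\sqrt{L/(8n)}\le\eta/2$. All these hypotheses are true. Let $S$ be a column sum. By the Paley--Zygmund inequality,
\[
\Pr\big(e^{2vS}\ge\tfrac12(\cosh2v)^n\big)\ge\tfrac14(1+\tanh^22v)^{-n}\ge e^{-L/2}/4 .
\]
Since $\log\cosh x\ge0.43x^2$ on $[0,1]$, the score on this event is at least $0.045L-0.35\ge L/25$. By $(\ast)$, a procedure with margin $L/25$ would have $\FDR(k)\ge0.89$, a contradiction.

\paragraph{Concentrated privacy.}
This is a fingerprinting argument in the style of \cite{SU17}. Suppose the margin is $M$. Submit $k$ probe scores with $n_0=1$, $d=\eta/2$ and $h=\eta L/(4M+2\eta)$. By \eqref{eq.strong} and $(\ast)$, the set $\cR=\cR(k)$ has size at least $c$ with probability at least $0.89$. Define
\[
F=\frac{I(|\cR|\ge c)}{|\cR|\vee1}\sum_{j\in\cR}X_{1j}.
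\]
Here $Y_j\le d$ always. By Lemma~\ref{lem.tilt}, the conditional mean of $X_{1j}$ is $\tanh h$ if $s_j>0$, and at least $-\tanh h$ otherwise. Lemma~\ref{lem.zero} gives
\[
\E F\ge(0.89-2\cdot0.1)\tanh h\ge0.6\tanh h .
\]
If $X_1$ were replaced in $F$ by an independent copy, we would have $\E e^{xF}\le e^{x^2/(2c)}$ for all $x$. By zCDP, the mutual information between $X_1$ and $\cR$ is at most $\rho$. The variational formula for Kullback--Leibler divergence then gives $x\E F\le\rho+x^2/(2c)$ for all $x$, so $\E F\le\sqrt{2\rho/c}$.

Since $\rho\le c/8$, we get $\tanh h\le5/6$, and hence $h\le1.5\tanh h\le4\sqrt{\rho/c}$. For large $L$ this yields $M\ge\eta L\sqrt{c/\rho}/32$.

\paragraph{Pure privacy.}
This is a packing argument \cite{HT10}. Suppose the margin is $M$. If $M>\eta n$, then $M>\Pi$. Otherwise put $g=\lceil M/\eta\rceil\le n$, and use the scores $s_j=\eta\,|\{i:X_{ij}=1\}|$ for the hypotheses that feature $j$ never equals $1$. For a set $S$ of $2c$ features, let $D_S$ have $X_{ij}=1$ exactly when $i\le g$ and $j\in S$.

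On $D_S$, the margin and Lemma~\ref{lem.zero} show that, with probability at least $0.7$, we have $|\cR|\ge c$ and $V_0\le|\cR|/2$. In that case $|\cR|\le4c$ and $|\cR\cap S|\ge c/2$. On the database with no entry equal to $1$, and for a uniformly random $S$, the latter event has probability at most $2^{4c}(2c/k)^{c/2}$. The two databases differ in $g$ records, so
\[
0.7\le e^{\eps g}(512c/k)^{c/2}.
\]
For large $L$ this gives $\eps g\ge cL/3$. Since $\eps\le c$, we obtain $M\ge\eta(g-1)\ge\eta cL/(4\eps)$.

\subsection{Lower bound for adaptive analysts}

No privacy is assumed here. Put $\kappa=1/162$, and suppose for contradiction that the procedure has margin $M=\kappa^2\Phi/8$. Let $m$ be the largest odd integer not exceeding $c/2$, so that $m\ge c/5$. Set
\[
h=\min\left\{\frac{\eta L}{8M},\ \sqrt{\frac L{8n}},\ \frac1{\sqrt m}\right\},\qquad d=\frac{\eta L}{8h},\qquad \zeta=\frac{h\sqrt m}9,\qquad v=\frac{\min\{\eta,\zeta\}}2 .
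\]
Then $\lambda M\le L/4$ and $\lambda d=L/4$, so \eqref{eq.strong} applies. Moreover, $\zeta\ge\kappa\min\{\eta\sqrt c\,L/M,\sqrt{cL/n},1\}$, and therefore
\begin{equation}\label{eq.size}
\frac{nv\zeta}4\ge\frac{\kappa^2}8\min\left\{\frac{\sigma^2\sqrt c\,L}M,\ \sigma\sqrt{cL},\ \eta n,\ \frac{\sigma^2cL^2}{M^2},\ cL,\ n\right\}\ge\frac{\kappa^2\Phi}8=M .
\end{equation}
The second inequality uses $M\le\Phi$, $\eta\le1$ and the definition of $\Phi$.

\paragraph{The analyst.}
In the first phase she submits probe scores with $n_0=n$, until $m$ have been rejected or $\lfloor k/2\rfloor$ have been submitted. Call the phase \emph{complete} if $m$ were rejected, and let $S$ be the set of rejected features.

If the phase is complete, she uses all remaining steps to test $\E f\le0$, where $f(x)=\sgn\sum_{j\in S}x_j$, with the score \eqref{eq.hoeff} and the above $v$. Otherwise she submits trivial tests. In both cases every hypothesis of the second phase is true, and the first phase has at most $c/2$ rejections. Hence
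\begin{equation}\label{eq.half}
\FDR(k)\ge\tfrac12\Pr(|\cR(k)|\ge c).
\end{equation}

\paragraph{Few rejected probes have score zero.}
Call a complete phase \emph{good} if at most $m/3$ of its rejections have score zero. Apply Lemma~\ref{lem.zero} to the analyst who runs the same first phase and then submits only trivial tests. Rejecting trivial tests cannot decrease the fraction of rejections with score zero. By Markov's inequality, the phase is complete but not good with probability at most $0.3$.

\paragraph{After a good phase, the majority has a large score.}
Condition on all $\lfloor k/2\rfloor$ probe scores, whether submitted or not, and on the procedure's coins. These determine the first phase. Suppose it is good, and consider the decreasing event
\[
\mathcal E=\Big\{\sum_if(X_i)<n\zeta/2\Big\}.
\]
Suppose first that the columns in $S$ had law $B_h$ when their score is positive, and law $B_{-h}$ otherwise. The rows would then be independent. Lemma~\ref{lem.maj} and Hoeffding's inequality would give $\Pr(\mathcal E)\le e^{-n\zeta^2/8}$.

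We compare this with the true conditional law, using Lemma~\ref{lem.tilt}. Replacing the law of a zero-score column by $B_{-h}$ can only increase the probability of $\mathcal E$. A positive-score column has density at most $1/(1-q)$ with respect to $B_h$, where $q=B_h(Y_j>d)$. Under $B_h$ we have $\E Y_j\le\eta nh/2\le d/2$, because $nh^2\le L/8$. Hoeffding's inequality gives
\[
q\le\exp\left(-\frac{L^2}{128nh^2}\right)\le\frac{128nh^2}{L^2}.
\]
In particular $q\le16/L\le1/2$. Since $mh^2=81\zeta^2$, we also have $2qm\le n\zeta^2/16$ for large $L$. The true conditional probability of $\mathcal E$ is therefore at most
\[
(1-q)^{-m}e^{-n\zeta^2/8}\le e^{-n\zeta^2/16}\le e^{-M/2}\le0.01 .
\]
Here we used $n\zeta^2/8\ge nv\zeta/4\ge M$, and $M\ge\kappa^2L/8$. Outside $\mathcal E$, the score of $f$ is at least $nv\zeta/2-nv^2/2\ge nv\zeta/4$, which is at least $M$ by \eqref{eq.size}.

\paragraph{Conclusion.}
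By $(\ast)$, except with probability $0.01$, at least $2c$ of the $\lfloor k/2\rfloor$ probe scores reach $M$. If the first phase is incomplete, all of them are submitted. If it is good and $\mathcal E$ does not occur, the second phase contains at least $k/2\ge2c$ scores that reach $M$.

So the stream contains $2c$ such scores with probability at least $1-0.01-0.3-0.01=0.68$. The margin gives $\Pr(|\cR(k)|\ge c)\ge0.58$, and \eqref{eq.half} gives $\FDR(k)\ge0.29$. This contradicts $\FDR(k)\le1/10$. \qed

\end{document}
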